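# Best-of-Both-Worlds Best Arm Identification with Fixed Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Best Arm Identification (BAI) when the learner does not know whether rewards are i.i.d. or adversarial. In every environment, its answer must be the arm with the largest cumulative mean at the stopping time, except with probability $\delta$. With a fixed budget, such robustness is known to be incompatible with stochastic optimality. We show that with fixed confidence the two are compatible: a robust algorithm attains the exact stochastic complexity $T^\star\log(1/\delta)$ as $\delta\to0$. The algorithm draws arms at random from a *fair* allocation, which gives every arm a minimum selection probability. We prove that fast stopping against an adversary forces this kind of fairness, and we determine the resulting trade-off almost exactly. Finally, with $K$ arms and at any confidence level, the worst-case price of robustness is $1+\sqrt{K/\log(1/\delta)}$, up to a logarithmic factor.

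## I. Introduction

Adaptive experiments save samples by moving traffic away from options that look poor. Their guarantees usually assume that the options do not change during the experiment, which often fails in practice [4].

The standard model of such an experiment is BAI in a $K$-armed bandit. For i.i.d. rewards, the optimal sample complexity at error probability $\delta$ is asymptotically $T^\star L$, where $L=\log(1/\delta)$ and $T^\star$ depends on the instance [3], [5]. When rewards drift, the natural target is the arm that would have earned the most had it been played in every round.

Abbasi-Yadkori et al. [2] asked whether one learner can be optimal in both the stochastic and the adversarial problem. For a fixed budget they proved that it cannot: robustness can cost a factor of order $\sqrt K$ in the error exponent. For fixed confidence the question has, to our knowledge, remained open.

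We answer it with an idea from fair BAI. Russo and Vannella [1] impose a minimum selection rate on each arm, optimize the allocation over the resulting clipped simplex, and draw arms at random from the solution. They show that small minimum rates cost few samples. We observe that the same rule makes importance weighting possible, and so protects against an adversary. Our contributions are the following; all proofs are in the appendices.

1. *Robust correctness is asymptotically free.* In §V we introduce FairBet. It is $\delta$-correct against every adaptive adversary, and uses $(1+o(1))T^\star L$ samples on every i.i.d. instance with bounded rewards.

2. *The price of speed is the price of fairness.* Suppose the learner must also stop by time $cL/\Delta^2$ whenever some arm then leads by $\Delta$ on average. We show in §IV and §V that this is possible exactly when $c\ge K$ (for $K\geq4$). The best worst-case stochastic overhead then lies between $(1-\frac{K-2}{c})^{-1}$ and $(1-\frac{K-1}{c})^{-1}$.

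3. *Every confidence level.* Let $H$ be the sum of the inverse squared gaps. Up to a factor $\log H$, the worst-case robust sample complexity is $H(L+\sqrt{KL})$. The obstruction of [2] therefore persists when $L\ll K$ and disappears when $L\gg K\log H$.

## II. Related Work

*Stationary BAI.* Track-and-Stop [3] attains $T^\star$ for exponential families, and nonparametric classes are treated in [5], [6]. For finite $\delta$, of order $H\log(H/\delta)$ samples suffice [7], [8]. The plan of running a short pilot and then verifying its guess goes back to [9]; see also [10].

*Non-stationary BAI.* Best-of-both-worlds guarantees originate in regret minimization [11]. The fixed-budget theory of [2] was extended to linear bandits in [12], [13], and the algorithm of [12] also mixes its allocation with a fixed design. With fixed confidence, [14] and [4] use randomized elimination. They never revisit a discarded arm, so their correctness requires restrictions on the drift. Qin and Russo [15] combine robustness with asymptotic efficiency in a Bayesian model where drift acts through observed contexts.

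*Anytime-valid inference.* Importance-weighted confidence sequences for running averages appear in [16]–[18], and our backup test is an elementary one. These works do not show that $T^\star$ is attainable. Our main test rests on a two-arm version of the duality of Honda and Takemura [19], which we prove with the first-order condition for log-optimal bets, as in [20].

The closest works are [1] and [2]. From [1], which considers only stationary Gaussian rewards, we take the clipped simplex, randomized sampling and the price of fairness. From [2] we take the question, and the lower-bound device of altering an under-sampled arm in the early rounds.

## III. Problem Setting

### A. Multi-Armed Bandit Model

There are $K\ge2$ arms. Before round $t\ge1$, the environment chooses distributions $\nu_{t,a}$ on $[0,1]$ with means $\theta_{t,a}$, and the learner chooses a probability vector $\pi_t$. Both choices may depend on the history $\mathcal F_{t-1}$. The learner then draws $a_t\sim\pi_t$ and observes $r_t\sim\nu_{t,a_t}$.

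An environment is *oblivious* if its choices ignore the history. Oblivious point masses give the adversary of [2]. Let $N_a(t)$ count the pulls of $a$ up to round $t$. The cumulative means and the average lead are

$$G_a(t)=\sum_{s\le t}\theta_{s,a},\qquad \Delta(t)=\frac1t\max_a\min_{b\ne a}\big(G_a(t)-G_b(t)\big).$$

An *instance* $\nu$ is an environment with $\nu_{t,a}=\nu_a$ for all $t$ and a unique best arm $a^\star$. Its gaps are $\Delta_b=\theta_{a^\star}-\theta_b$ for $b\neq a^\star$. We set $\Delta_{a^\star}=\min_{b\ne a^\star}\Delta_b$ and $H=\sum_a\Delta_a^{-2}\ge K$. We write $\mathrm{kl}$ for the Bernoulli KL divergence.

### B. Robust Best Arm Identification

For each $\delta\in(0,1/2)$, an algorithm specifies a sampling rule, a stopping time $\tau\in\{1,2,\dots,\infty\}$ and a recommendation $\hat a$.

**Definition III.1.** An algorithm is *robust* if, for every $\delta$ and every environment,
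$$\mathbb P\big(\tau<\infty,\ G_{\hat a}(\tau)<\max_bG_b(\tau)\big)\le\delta .$$

An adversary can keep two arms nearly tied, so we require stopping only once a lead has appeared.

**Definition III.2.** An algorithm has *adversarial rate* $c<\infty$ if, for every $c'>c$ and every sufficiently small $\Delta>0$,
$$\lim_{\delta\to0}\ \sup\ \mathbb P(\tau>t)=0,\qquad t=\lceil c'L/\Delta^2\rceil .$$
The supremum is over oblivious environments with $\Delta(t)\ge\Delta$.

For $p\in[0,1/K]$, a sampling rule is *$p$-fair* if $\pi_{t,a}\ge p$ for all $t$ and $a$. This is the per-round form of the pre-specified constraint in [1].

**Remark III.1.** Randomization is necessary. Suppose $a_t$ is a function of the history, and let $\nu$ have means in $(0,1)$. An environment can give the pulled arm its law under $\nu$, and set the unobserved means to $0$ for $a^\star$ and to $1$ for the other arms. The observations are distributed as under $\nu$. Yet $G_{a^\star}(t)=\theta_{a^\star}N_{a^\star}(t)<G_b(t)$ for all $b\neq a^\star$ and $t\ge1$. Track-and-Stop with deterministic tracking therefore errs with probability at least $1-\delta$.

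## IV. Sample Complexity Lower Bounds and the Price of Robustness

We first recall the stochastic benchmark, and then bound what robustness adds to it.

### A. Sample complexity lower bound

For an instance $\nu$, weights $w\ge0$ and $b\ne a^\star$, let
$$C_b(w)=\inf\big\{w_{a^\star}\mathrm{KL}(\nu_{a^\star},\mu)+w_b\mathrm{KL}(\nu_b,\mu'):\ \mathrm{mean}(\mu)\le\mathrm{mean}(\mu')\big\},$$
where $\mu,\mu'$ are distributions on $[0,1]$. Following [1], define the clipped simplex and the fair characteristic time by
$$\Sigma_p=\Big\{w:\ \min_aw_a\ge p,\ \sum_aw_a=1\Big\},\qquad \frac1{T_p^\star}=\sup_{w\in\Sigma_p}\min_{b\ne a^\star}C_b(w).$$
Put $T^\star=T^\star_0$. For Bernoulli instances this is the constant of [3]. On the simplex,
$$2\Delta_b^2\,\frac{w_{a^\star}w_b}{w_{a^\star}+w_b}\le C_b(w)\le\log2. \tag{1}$$
The left inequality follows from Pinsker's. For the right one, mix $\nu_{a^\star}$ and $\nu_b$ equally with point masses at $0$ and $1$, respectively. Hence $0<T^\star<\infty$.

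By the standard change of measure ([3, Thm. 1], [5]), any algorithm that errs with probability at most $\delta$ in all i.i.d. environments satisfies
$$\mathbb E_\nu[\tau]\ge T^\star\log\frac1{2.4\delta}. \tag{2}$$
This applies in particular to robust algorithms.

### B. The Price of Robustness

The next lemma is a version of the price-of-fairness bound of [1] with no hidden constant.

**Lemma IV.1.** For every instance and $p\in[0,1/K]$,
$$1\le \frac{T^\star_p}{T^\star}\le\frac1{1-(K-1)p}.$$

An algorithm with adversarial rate $c$ must pay almost this price with $p=1/c$, although no fairness was asked of it.

**Theorem IV.1.** Let $K\ge4$. If a robust algorithm has adversarial rate $c$, then $c\ge K$ and
$$\sup_{\nu\ \mathrm{Bernoulli}}\ \liminf_{\delta\to0}\frac{\mathbb E_\nu[\tau]}{T^\star(\nu)L}\ \ge\ \frac1{1-(K-2)/c}.$$

The proof shows that, on a suitable instance, every two clearly inferior arms must share a fraction $2/c$ of the rounds. Otherwise the adversary promotes both, and the learner cannot tell which is ahead.

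At moderate confidence, correctness alone already has a price.

**Theorem IV.2.** There is a universal $c_0>0$ with the following property. For $K\ge4$, $\delta\le10^{-3}$ and any robust algorithm, some Bernoulli instance with means in $[1/4,3/4]$ and $H=O(KL)$ has
$$\mathbb E_\nu[\tau]\ge c_0H\sqrt{KL}.$$

## V. The FairBet Algorithm

FairBet consists of a $p$-fair sampling rule and two stopping tests. The first test is optimal on instances, and the second guarantees speed in all environments.

### A. Sampling rule

Fix arms $a\ne b$ and a probability vector $w>0$. A *bet* is a nondecreasing affine function $g:[0,1]\to[-w_a,w_b]$. Let $\mathcal G_{ab}(w)$ be the set of bets. When arm $j$ returns reward $r$, the bet pays
$$f_{ab}^{w,g}(j,r)=1+g(r)\Big(\frac{\mathbf 1\{j=a\}}{w_a}-\frac{\mathbf 1\{j=b\}}{w_b}\Big)\ \ge0 .$$
Let $\lambda\in[0,1]$ be the slope of $g$. If $\pi_t=w$, then in *every* environment
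$$\mathbb E\big[f^{w,g}_{ab}(a_t,r_t)\mid\mathcal F_{t-1}\big]=1+\lambda(\theta_{t,a}-\theta_{t,b}). \tag{3}$$
On an instance $\nu$, the expected log-payoff is
$$\Phi_{ab}(w,g;\nu)=w_a\int\log\Big(1+\frac g{w_a}\Big)d\nu_a+w_b\int\log\Big(1-\frac g{w_b}\Big)d\nu_b .$$
The best bet gathers evidence exactly as fast as the stochastic lower bound allows.

**Lemma V.1.** For $b\ne a^\star$ and $w>0$, we have $\max_{g\in\mathcal G_{a^\star b}(w)}\Phi_{a^\star b}(w,g;\nu)=C_b(w)$.

FairBet estimates the best fair allocation and the best bets from a pilot, and then keeps them fixed.

> **Algorithm 1 (FairBet).** Input: $\delta$ and $p\in(0,1/K]$. Set $m=\lceil L^{2/3}\rceil$.
>
> 1. For $t\le m$, draw $a_t$ uniformly.
> 2. Let $\hat\nu$ be the empirical distributions, with a point mass at $0$ for an unsampled arm. Let $\bar a$ have the largest empirical mean.
> 3. Let $(\hat w,(\hat g_b)_{b\ne\bar a})$ maximize $\min_{b\ne\bar a}\Phi_{\bar ab}(w,g_b;\hat\nu)$ over $w\in\Sigma_p$ and $g_b\in(1-\frac1m)\mathcal G_{\bar ab}(w)$.
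> 4. For $t>m$, draw $a_t\sim\hat w$.
>
> Stop at the first round in which (S1) or (S2) below holds.

Step 3 is a concave program in $O(K)$ variables. Ties are broken by a fixed measurable rule.

### B. Stopping rule

For $t>m$, let $Z_b(t)=\sum_{s=m+1}^t\log f_{\bar ab}^{\hat w,\hat g_b}(a_s,r_s)$. The first test recommends $\bar a$ when
$$\min_{b\ne\bar a}Z_b(t)\ge m+\log(2K/\delta). \tag{S1}$$
The term $m$ pays for anything the adversary did during the pilot.

For the second test, define
$$\hat G_a(t)=\sum_{s\le t}\frac{(r_s-\frac12)\mathbf 1\{a_s=a\}}{\pi_{s,a}},\qquad\rho(t,y)=\sqrt{\frac{ty}p}+\frac yp,\qquad\beta(t)=\log\frac{4K^2t^2}\delta .$$
It recommends an arm $a$ when
$$\min_{b\ne a}\big(\hat G_a(t)-\hat G_b(t)\big)>\rho(t,\beta(t)). \tag{S2}$$

### C. Sample Complexity and Robustness Guarantees

**Proposition V.1.** FairBet is $p$-fair and robust. In every environment, for all $t\ge1$ and $y>0$,
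$$\mathbb P\big(\tau>t,\ \ t\Delta(t)>\rho(t,\beta(t))+\rho(t,y)\big)\le K^2e^{-y}. \tag{4}$$
If $p$ does not depend on $\delta$, FairBet has adversarial rate $1/p$.

**Theorem V.1.** For every instance $\nu$, as $\delta\to0$ and uniformly over $p\in[L^{-1/2},1/K]$,
$$\mathbb E_\nu[\tau]\le T^\star_pL+O\big(L^{2/3}\log^2L\big).$$

Together with (2) and Lemma IV.1, these results answer the best-of-both-worlds question.

**Corollary V.1.**

1. With $p=\min(1/K,L^{-1/2})$, FairBet is robust and $\mathbb E_\nu[\tau]/L\to T^\star(\nu)$ on every instance.
2. With $p=1/c$ and $c\ge K$, FairBet is robust, has adversarial rate $c$, and satisfies on every instance
$$\limsup_{\delta\to0}\frac{\mathbb E_\nu[\tau]}{T^\star(\nu)L}\le\frac1{1-(K-1)/c}.$$

For example, $c=2K$ is within a factor $2$ of optimal in both worlds. There is no conflict with [2]. With a fixed budget a misleading pilot causes an error, whereas here it only causes a delay.

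### D. Moderate confidence

To match Theorem IV.2 we make the pilot adaptive while keeping it fair. Epoch $i=1,2,\dots$ lasts $2^i$ rounds. Put $y_i=\log(2K\cdot16^i)$ and $\beta_i=y_i+L$.

Epoch $i$ runs a fresh copy $\mathrm{SE}_i$ of successive elimination [7]. At stage $k$, this copy requests one sample of each active arm. It then drops the arms whose empirical mean is more than $4\sqrt{y_i/(2k)}$ below the best active one. It halts when one arm remains.

Let $w^{(i+1)}$ be the proportions in which $\mathrm{SE}_i$ sampled the arms if it halts within its epoch, and the uniform vector otherwise. Let $w^{(1)}$ be uniform. Denote by $q_t$ the arm currently requested, or the surviving arm after halting. In epoch $i$ the learner uses
$$\pi_{t,a}=p_a^{(i)}+\tfrac13\mathbf 1\{a=q_t\},\qquad p^{(i)}_a=\tfrac13\big(\tfrac1K+w_a^{(i)}\big),$$
and passes $r_t$ to $\mathrm{SE}_i$ whenever $a_t=q_t$. Define
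$$X_{i,a}=\min\Big(2^i,\sum_{t\in\text{epoch }i}\frac{r_t\mathbf 1\{a_t=a\}}{\pi_{t,a}}\Big),\qquad R_{i,a}=3\sqrt{2^i\beta_i/p_a^{(i)}} .$$
After epoch $i$, the learner stops and recommends $a$ if
$$\sum_{j\le i}(X_{j,a}-R_{j,a})>\sum_{j\le i}(X_{j,b}+R_{j,b})\quad\text{for all }b\ne a. \tag{S3}$$
It also applies (S2) in every round, with $p=1/(3K)$.

**Theorem V.2.** This algorithm is robust and has adversarial rate $3K$. There is a universal $C$ such that, for every instance and every $\delta$,
$$\mathbb E_\nu[\tau]\le CH\Big(L'+\sqrt{KL'\log H}\Big),\qquad L'=L+\log H .$$

## VI. Conclusions

With fixed confidence, correctness against an adversary is compatible with exact asymptotic optimality on i.i.d. rewards. Fast stopping against an adversary is not free, and its worst-case cost is essentially the price of fairness.

Some limitations remain: (i) the two sides of the trade-off differ by $K-2$ versus $K-1$; (ii) Theorems IV.1 and IV.2 are worst-case statements over instances; (iii) the exact constant and the finite-$\delta$ rate come from two different algorithms; (iv) we report no experiments. Linear bandits and unbounded rewards are natural next cases.

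## References

[1] A. Russo, F. Vannella. Fair best arm identification with fixed confidence. arXiv:2408.17313, 2024.

[2] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. COLT, 2018.

[3] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[4] T. Fiez, H. Nassif, Y.-C. Chen, S. Gamez, L. Jain. Best of three worlds: Adaptive experimentation for digital marketing in practice. WWW, 2024.

[5] S. Agrawal, S. Juneja, P. Glynn. Optimal δ-correct best-arm selection for heavy-tailed distributions. ALT, 2020.

[6] M. Jourdan, R. Degenne, D. Baudry, R. de Heide, E. Kaufmann. Top two algorithms revisited. NeurIPS, 2022.

[7] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

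[8] S. Kalyanakrishnan, A. Tewari, P. Auer, P. Stone. PAC subset selection in stochastic multi-armed bandits. ICML, 2012.

[9] J. Kiefer, J. Sacks. Asymptotically optimum sequential inference and design. Ann. Math. Statist., 1963.

[10] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[11] S. Bubeck, A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.

[12] Z. Xiong, R. Camilleri, M. Fazel, L. Jain, K. Jamieson. A/B testing and best-arm identification for linear bandits with robustness to non-stationarity. AISTATS, 2024.

[13] L. Maynard-Zhang, Z. Xiong, K. Jamieson, M. Fazel. On the complexity of best-arm identification in non-stationary linear bandits. arXiv:2603.10346, 2026.

[14] R. Allesiardo, R. Féraud, O.-A. Maillard. The non-stationary stochastic multi-armed bandit problem. Int. J. Data Sci. Anal., 2017.

[15] C. Qin, D. Russo. Adaptivity and confounding in multi-armed bandit experiments. arXiv:2202.09036, 2022.

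[16] S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. Ann. Statist., 2021.

[17] I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis, P. Mineiro. Anytime-valid off-policy inference for contextual bandits. ACM/IMS J. Data Sci., 2024.

[18] B. Liang, I. Bojinov. An experimental design for anytime-valid causal inference on multi-armed bandits. arXiv:2311.05794, 2023.

[19] J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.

[20] M. Larsson, A. Ramdas, J. Ruf. The numeraire e-variable and reverse information projection. Ann. Statist., 2025.

[21] D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.

[22] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.

## Appendix A. Lower Bounds and the Price of Robustness

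### A. Price of fairness: proof of Lemma IV.1

The first inequality holds because $\Sigma_p\subseteq\Sigma_0$. For the second, let $\alpha=1-(K-1)p\ge p$. The function $w\mapsto\sum_a\max(p,\alpha w_a)$ is convex and equals $1$ at the vertices of $\Sigma_0$, so it is at most $1$ on $\Sigma_0$. Hence every $w\in\Sigma_0$ has some $w'\in\Sigma_p$ with $w'\ge\alpha w$. Since $C_b$ is nondecreasing and homogeneous of degree one, $C_b(w')\ge\alpha C_b(w)$. ∎

### B. Speed forces fairness: proof of Theorem IV.1

We use a standard pathwise change of measure.

**Lemma A.1.** Let $\mathbb P,\mathbb P'$ correspond to oblivious Bernoulli environments with means $\theta_{s,a},\theta'_{s,a}\in[1/8,7/8]$. Fix $t\ge1$ and $\zeta>0$, and let
$$I=\sum_{s\le\tau\wedge t}\mathrm{kl}(\theta_{s,a_s},\theta'_{s,a_s}).$$
Suppose $F\in\mathcal F_{\tau\wedge t}$, $\mathbb P'(F)\le\delta$, and $I\le(1-2\zeta)L$ on $F$. Then $\mathbb P(F)\le\delta^\zeta+4t/(\zeta L)^2$.

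*Proof.* Let $\Lambda$ be the log-likelihood ratio at time $\tau\wedge t$. Then
$$\mathbb P\big(F,\ \Lambda\le(1-\zeta)L\big)\le e^{(1-\zeta)L}\,\mathbb P'(F)\le\delta^\zeta .$$
On the rest of $F$ we have $\Lambda-I>\zeta L$. Under $\mathbb P$, the variable $\Lambda-I$ is a stopped martingale whose increments have conditional variance at most $\log^27<4$. Chebyshev's inequality concludes. ∎

The bound tends to $0$ when $\zeta$ is fixed and $t=O(L)$.

**Setup.** Fix $c_2>c_1>c$ with $c_2>K-2$, and fix $\eta\in(0,1/4)$. Let
$$\alpha=1-\frac{K-2}{c_2},\qquad J=\Big\lfloor\frac{1-3\eta}{\alpha\eta}\Big\rfloor .$$
We take $\gamma>0$ small in terms of these constants and the algorithm, and then let $\delta\to0$. The symbol $o_\gamma(1)$ refers to $\gamma\to0$.

Put $\Gamma=\sqrt\gamma$. Let $\nu$ be the Bernoulli instance with
$$\theta_1=\tfrac12+\gamma,\qquad\theta_2=\tfrac12-\gamma,\qquad\theta_a=\tfrac12-\Gamma\quad(a\ge3).$$
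Use (1) with $w_a=\sqrt\gamma$ for $a\ge3$ and $w_1=w_2$. It gives $C_2(w)\ge2\gamma^2(1-(K-2)\sqrt\gamma)$, and $C_a(w)\ge\gamma^{3/2}$ for $a\ge3$. Therefore
$$T^\star L\le(1+o_\gamma(1))\,\ell,\qquad\ell:=L/(2\gamma^2). \tag{5}$$

Let $S(t)=N_1(t)+N_2(t)$ and $t_j=\lceil j\eta\ell\rceil$, and define
$$E_j=\{\tau>t_j,\ S(t_j)\le(1-2\eta)\ell\}.$$
We show by induction that $\mathbb P_\nu(E_j)\to1$ for $0\le j\le J$. The event $E_0$ is sure. Fix $j\ge1$ and write $t=t_j$.

**Step 1: arm 1 cannot be recommended yet.** Consider any oblivious Bernoulli environment with means in $[1/8,7/8]$ in which arms 1 and 2 are as in $\nu$. Let $F=E_{j-1}\cap\{\tau\le t,\ \hat a=1\}$. On $F$ we have $S(\tau)\le(1-\eta)\ell+1$.

Change the means of arms 1 and 2 to $\frac12-\gamma^2$ and $\frac12$. Recommending arm 1 is then always an error, so $\mathbb P'(F)\le\delta$. Each pull of these arms adds $2\gamma^2(1+o_\gamma(1))$ to $I$. Hence $I\le(1-\eta/2)L$ on $F$, and Lemma A.1 gives $\mathbb P(F)\to0$, uniformly over such environments.

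Under $\nu$ every other recommendation is an error. It follows that
$$\mathbb P_\nu(E_{j-1}\cap\{\tau\le t\})\to0. \tag{6}$$

**Step 2: no pair of inferior arms is neglected.** Let $n=t-\lceil10\Gamma t\rceil$. For small $\gamma$ and large $L$, we have $n\ge t_{j-1}$. For distinct $a,b\ge3$, define
$$F_{ab}=E_{j-1}\cap\{\tau>n,\ N_a(n)+N_b(n)\le2t/c_2\}\in\mathcal F_n .$$
We claim that $\mathbb P_\nu(F_{ab})\to0$.

Put $\Delta=\gamma\sqrt{2c_1/(j\eta)}$, so that $t=\lceil c_1L/\Delta^2\rceil$. Let the environment $\mathcal E$ agree with $\nu$, except that in rounds $n+1,\dots,t$

- arm $b$ has mean $\frac34$;
- arm $a$ has mean $\frac34+\frac{\Delta t}{t-n}$, which is at most $\frac34+\frac{\Delta}{10\Gamma}\le\frac78$.

Then $\mathbb P_{\mathcal E}(F_{ab})=\mathbb P_\nu(F_{ab})$. In $\mathcal E$ we have $G_a(t)-G_b(t)=\Delta t$ and
$$G_b(t)-G_1(t)\ge10\Gamma t\,(\tfrac14-\gamma)-(\Gamma+\gamma)t\ge0 .$$
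Thus $\Delta(t)=\Delta$, and the adversarial rate gives $\mathbb P_{\mathcal E}(\tau>t)\to0$.

It remains to bound the probability of $F_{ab}\cap\{\tau\le t\}$, on which $n<\tau\le t$. There are three cases.

- If $\hat a\notin\{1,a\}$, the recommendation is an error in $\mathcal E$, because $b$ trails $a$ and the remaining arms trail arm 1. This has probability at most $\delta$.
- The case $\hat a=1$ has vanishing probability by Step 1.
- For $\hat a=a$, let $\kappa=\Delta(1+20\Gamma)/2$. Obtain $\mathcal E'$ from $\mathcal E$ by lowering the mean of $a$ by $\kappa$, and raising that of $b$ by $\kappa$, in rounds $1,\dots,n$. For small $\gamma$ and large $L$ we have $2\kappa n>\Delta t$. So in $\mathcal E'$ arm $a$ trails $b$ throughout $(n,t]$, and this case has probability at most $\delta$ there. On $F_{ab}$,
$$I\le\frac{2t}{c_2}\cdot2\kappa^2(1+o_\gamma(1))\le\frac{c_1L+1}{c_2}(1+o_\gamma(1)).$$
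Since $c_1<c_2$, Lemma A.1 shows that this case has vanishing probability in $\mathcal E$.

This proves the claim.

**Step 3: closing the induction.** By the induction hypothesis, (6) and Step 2, with probability tending to one we have $\tau>t$ and $N_a(t)+N_b(t)>2t/c_2$ for all distinct $a,b\ge3$. Averaging over pairs gives $\sum_{a\ge3}N_a(t)\ge(K-2)t/c_2$. Hence
$$S(t)\le\alpha t\le(1-3\eta)\ell+1\le(1-2\eta)\ell,$$
and $\mathbb P_\nu(E_j)\to1$.

**Conclusion.** Since $t_J\ge(1-4\eta)\ell/\alpha$,
$$\mathbb P_\nu\big(\tau>(1-4\eta)\ell/\alpha\big)\to1. \tag{7}$$
The instance $\nu$ has lead $2\gamma$ at all times, so the adversarial rate also gives $\mathbb P_\nu(\tau\le\lceil c_2\ell/2\rceil)\to1$. Comparing with (7) and letting $\eta\to0$ yields $c_2\alpha\ge2$, that is, $c_2\ge K$. This holds for every $c_2>\max(c,K-2)$, so $c\ge K$.

Finally, (5) and (7) give
$$\liminf_{\delta\to0}\frac{\mathbb E_\nu[\tau]}{T^\star L}\ge\frac{1-4\eta}{\alpha\,(1+o_\gamma(1))}.$$
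Let $\gamma\to0$, then $\eta\to0$ and $c_2\downarrow c$. ∎

### C. Moderate confidence: proof of Theorem IV.2

Let $M=\lceil L\rceil\ge7$, and set
$$k=10^4M,\qquad\Gamma=k^{-1/2},\qquad\Delta=\Gamma/\sqrt K,\qquad n=(K-1)M,\qquad\kappa=1/500 .$$
Since $KM\ge28$, we have $\Delta<\kappa$.

Let $\nu^0$ be the Bernoulli instance with mean $\frac12+\Delta$ on arm 1 and $\frac12-\Gamma$ on the other arms. Some $j\ge2$ satisfies $\mathbb E_{\nu^0}[N_j(n\wedge\tau)]\le M$. Obtain $\nu$ from $\nu^0$ by giving arm $j$ the mean $\frac12$. Obtain $\mathcal E$ from $\nu$ by giving arm $j$ the mean $\frac12+\kappa$ in rounds $1,\dots,n$.

In $\mathcal E$ we have $G_j(s)-G_1(s)=\kappa\min(s,n)-\Delta s>0$ for $1\le s<t_0:=n\kappa/\Delta$. Define
$$U=\{N_j(n\wedge\tau)>k\},\qquad F=U^c\cap\{\tau<t_0,\ \hat a=1\}.$$
Markov's inequality gives $\mathbb P_{\nu^0}(U)\le10^{-4}$, and robustness gives $\mathbb P_{\mathcal E}(F)\le\delta$.

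Read the rewards of arm $j$ in the first $n$ rounds from an i.i.d. stack. Both events depend on the stack only through its first $k$ entries. The remaining randomness that determines $U$ has the same law under $\nu$ and $\nu^0$. The same holds for $F$ under $\nu$ and $\mathcal E$.

For $x\le\frac14$, the likelihood ratio of $\mathrm{Ber}(\frac12)$ to $\mathrm{Ber}(\frac12\pm x)$ has second moment $(1-4x^2)^{-1}\le e^{6x^2}$ under the latter law. By Cauchy–Schwarz,
$$\mathbb P_\nu(U)^2\le10^{-4}e^{6k\Gamma^2}=10^{-4}e^6,\qquad\mathbb P_\nu(F)^2\le\delta e^{6k\kappa^2}=\delta e^{0.24M}\le\sqrt\delta .$$
Hence $\mathbb P_\nu(\tau<t_0)\le0.21+0.18+\delta<\frac12$, and
$$\mathbb E_\nu[\tau]\ge t_0/2=(K-1)M\sqrt{KM}/10 .$$
The theorem follows because $H\le2\Delta^{-2}+K\Gamma^{-2}=3\cdot10^4KM$. ∎

## Appendix B. Analysis of the Algorithms

For the analysis, sampling continues after $\tau$. Besides the inequalities of Hoeffding, Chernoff and Ville, we use two results.

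- *Freedman's inequality* [21]. If martingale differences are bounded by $B$ in absolute value and their conditional variances sum to at most $V$, then their sum exceeds $\sqrt{2Vy}+By$ with probability at most $e^{-y}$.
- *The DKW inequality* [22]. The empirical distribution function of $n$ i.i.d. samples is uniformly within $\varepsilon$ of the true one, except with probability $2e^{-2n\varepsilon^2}$.

### A. Optimal bets: proof of Lemma V.1

Write $a=a^\star$ and $\Phi(g)=\Phi_{ab}(w,g;\nu)$.

*Upper bound on $\Phi$.* Let $(\mu,\mu')$ be feasible in $C_b(w)$. Let $P$ be the law of $(j,r)$ when $j\sim w$ and $r\sim\nu_j$. Let $P'$ be the same law with $\nu_a,\nu_b$ replaced by $\mu,\mu'$. By (3), the payoff $f$ of any bet satisfies $\mathbb E_{P'}f\le1$. The Donsker–Varadhan inequality gives $\Phi(g)=\mathbb E_P\log f\le\mathrm{KL}(P,P')$. Hence $\Phi(g)\le C_b(w)$.

*Attainment.* The function $\Phi$ is upper semicontinuous on the compact set of bets. It therefore has a maximizer $g$, and $\Phi(g)\ge\Phi(0)=0$. In particular $w_a+g>0$ holds $\nu_a$-a.s. and $w_b-g>0$ holds $\nu_b$-a.s. Define measures by
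$$d\tilde\nu_a=\frac{w_a}{w_a+g}\,d\nu_a,\qquad d\tilde\nu_b=\frac{w_b}{w_b-g}\,d\nu_b .$$
For any bet $h$ and $\varepsilon\in(0,\frac12]$, the inequality $\Phi(g+\varepsilon(h-g))\le\Phi(g)$ reads
$$w_a\!\int\!\log\Big(1-\varepsilon+\varepsilon\frac{w_a+h}{w_a+g}\Big)d\nu_a+w_b\!\int\!\log\Big(1-\varepsilon+\varepsilon\frac{w_b-h}{w_b-g}\Big)d\nu_b\le0 .$$
After division by $\varepsilon$, the integrands are at least $-2$. Fatou's lemma, as $\varepsilon\to0$, gives
$$\int(w_a+h)\,d\tilde\nu_a+\int(w_b-h)\,d\tilde\nu_b\le w_a+w_b .$$
The choices $h\equiv w_b$ and $h\equiv-w_a$ show that $\tilde\nu_a$ and $\tilde\nu_b$ have mass at most one. The choice $h(r)=(w_a+w_b)r-w_a$ gives
$$\int r\,d\tilde\nu_a+\int(1-r)\,d\tilde\nu_b\le1 .$$

Complete $\tilde\nu_a$ to a distribution $\mu$ by adding mass at $0$, and $\tilde\nu_b$ to $\mu'$ by adding mass at $1$. The last display says that $\mathrm{mean}(\mu)\le\mathrm{mean}(\mu')$. Moreover, $d\nu_a/d\mu\le1+g/w_a$ and $d\nu_b/d\mu'\le1-g/w_b$. Therefore
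$$C_b(w)\le w_a\mathrm{KL}(\nu_a,\mu)+w_b\mathrm{KL}(\nu_b,\mu')\le\Phi(g).\qquad∎$$

### B. Robustness and speed: proof of Proposition V.1

Fairness holds by construction.

**The test (S2).** This part applies to any $p$-fair sampling rule. For $a\ne b$, the process
$$D_{ab}(t)=\hat G_a(t)-\hat G_b(t)-\big(G_a(t)-G_b(t)\big)$$
is a martingale. Its increments are bounded by $\frac1{2p}+1\le\frac1p$. Their conditional variances are at most $\frac14(\pi_{s,a}^{-1}+\pi_{s,b}^{-1})\le\frac1{2p}$. Freedman's inequality gives
$$\mathbb P\big(D_{ab}(t)>\rho(t,y)\big)\le e^{-y}. \tag{8}$$

An error of (S2) requires $D_{ab}(t)>\rho(t,\beta(t))$ for some $a,b,t$. This has probability at most $\sum_t\delta/(4t^2)\le\delta/2$.

On the event in (4), the leading arm $a$ fails (S2) against some $b$, which forces $D_{ba}(t)>\rho(t,y)$. A union bound in (8) proves (4).

For the rate, take $c'>1/p$, $t=\lceil c'L/\Delta^2\rceil$ and $y=\sqrt L$. As $\delta\to0$,
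$$\frac{\rho(t,\beta(t))+\rho(t,y)}t\to\frac\Delta{\sqrt{pc'}}+\frac{\Delta^2}{pc'} .$$
The limit is less than $\Delta$ for all small $\Delta$. So (4) gives adversarial rate $1/p$.

**The test (S1).** Condition on $\mathcal F_m$ and fix $b\ne\bar a$. Let $\lambda\in[0,1]$ be the slope of $\hat g_b$, and let $d_s=\theta_{s,\bar a}-\theta_{s,b}$. By (3) and $1+x\le e^x$, the process
$$W_t=\exp\Big(Z_b(t)-\lambda\sum_{s=m+1}^td_s\Big),\qquad t\ge m,$$
is a nonnegative supermartingale with $W_m=1$.

If $G_{\bar a}(t)<G_b(t)$, then $\sum_{s=m+1}^td_s\le-\sum_{s\le m}d_s\le m$. If (S1) also holds at $t$, then $W_t\ge e^{Z_b(t)-m}\ge2K/\delta$. By Ville's inequality, this happens for some $t$ with probability at most $\delta/(2K)$. Summing over $b$, the test (S1) errs with probability at most $\delta/2$. ∎

### C. Sample complexity: proof of Theorem V.1

Let $L$ be large, and put $\varepsilon=L^{-1/3}\log L$ and $B=\log(m/p)=O(\log L)$. By Lemma IV.1, $T^\star\le T_p^\star\le KT^\star$, so all estimates below are uniform in $p$.

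**The pilot.** Let $E$ be the event that every empirical distribution function from the pilot is uniformly within $\varepsilon$ of the true one. Each arm is pulled at least $m/(2K)$ times, except with probability $e^{-m/(8K)}$. The pilot is non-adaptive, so DKW applies conditionally on the counts:
$$\mathbb P(E^c)\le Ke^{-m/(8K)}+2Ke^{-m\varepsilon^2/K}=o(L^{-2}).$$
On $E$ the empirical means are within $\varepsilon$ of the true ones, so $\bar a=a^\star$.

For any $(w,g)$ feasible in step 3 of Algorithm 1, the payoff lies in $[1/m,1/p]$. The two integrands in $\Phi$ are thus monotone with range at most $B$. Integration by parts gives, on $E$,
$$|\Phi_{a^\star b}(w,g;\hat\nu)-\Phi_{a^\star b}(w,g;\nu)|\le B\varepsilon .$$
Since $\Phi$ is concave in $g$ and vanishes at $g=0$, scaling a bet by $1-\frac1m$ retains at least that fraction of its value. By Lemma V.1, on $E$,
$$\min_{b\ne a^\star}\Phi_{a^\star b}(\hat w,\hat g_b;\nu)\ge\frac{1-1/m}{T_p^\star}-2B\varepsilon .$$

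**The second stage.** Let
$$v=\frac{1-1/m}{T_p^\star}-3B\varepsilon,\qquad n=\Big\lceil\frac{m+\log(2K/\delta)}v\Big\rceil .$$
Then $m+n=T_p^\star L+O(L^{2/3}\log^2L)$. Given $\mathcal F_m$, the increments of $Z_b$ are i.i.d. with range at most $B$. On $E$ their mean is at least $v+B\varepsilon$. By Hoeffding's inequality, $Z_b(m+n)\ge nv$ for all $b$, except with conditional probability $Ke^{-2n\varepsilon^2}$. In that case (S1) holds. Thus $\mathbb P(\tau>m+n)=o(L^{-2})$.

**The tail.** For $t\ge L^2$ we have $1/p\le t^{1/4}$ and $\beta(t)\le2\sqrt t$. Hence
$$\rho(t,\beta(t))+\rho(t,\sqrt t)=O(t^{7/8})<t\Delta_{a^\star}=t\Delta(t),$$
and (4) gives $\mathbb P(\tau>t)\le K^2e^{-\sqrt t}$. Altogether,
$$\mathbb E_\nu[\tau]\le m+n+\lceil L^2\rceil\,\mathbb P(\tau>m+n)+\sum_{t\ge L^2}K^2e^{-\sqrt t}=m+n+o(1).\qquad∎$$

### D. Moderate confidence: proof of Theorem V.2

Here $C$ denotes universal constants that may change from line to line.

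**Robustness.** Call epoch $i$ *accurate* if every $X_{i,a}$ is within $R_{i,a}$ of the sum of $\theta_{t,a}$ over that epoch. Put $x=\beta_i/p_a^{(i)}$, and apply Freedman's inequality conditionally on the earlier epochs. Except with probability $2e^{-\beta_i}$, the unclipped estimate has error at most $\sqrt{2\cdot2^ix}+x$. Clipping does not increase the error, and it caps the error at $2^i$. Since $\min(2^i,x)\le\sqrt{2^ix}$, the error is at most $R_{i,a}$.

Epoch $i$ is therefore inaccurate with probability at most $2Ke^{-\beta_i}=\delta16^{-i}$. So (S3) errs with probability at most $\delta/15$. The sampling rule is $\frac1{3K}$-fair, and the analysis of (S2) above gives robustness and rate $3K$.

**The allocations.** Fix an instance. Let $i_0$ be the first $i$ with $2^i\ge114\,y_iH$. This inequality persists for all $i\ge i_0$, and $2^{i_0}\le CH\log H$.

Fix $i\ge i_0$ and let $u_k=\sqrt{y_i/(2k)}$. By Hoeffding's inequality, except with probability $8^{-i}$, all empirical means of $\mathrm{SE}_i$ at stages $k\le2^i$ are within $u_k$ of the true means. On this event $a^\star$ is never dropped. Any other arm $a$ is kept while $\Delta_a\le2u_k$, and is dropped once $\Delta_a>6u_k$. So if $\mathrm{SE}_i$ runs to completion, it samples each arm $a$, including $a^\star$, between $2y_i/\Delta_a^2$ and $19y_i/\Delta_a^2$ times.

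The total is at most $19y_iH\le2^i/6$. Each round has $a_t=q_t$ with conditional probability at least $\frac13$. Hence the epoch supplies enough samples, except with probability $e^{-2^i/24}\le8^{-i}$.

It follows that for $j>i_0$, except with probability $2\cdot8^{-(j-1)}$,
$$w_a^{(j)}\ge\frac1{10H\Delta_a^2}\quad\text{for all }a. \tag{9}$$
Let $I$ be the last $j>i_0$ at which (9) fails, or $i_0$ if there is none. Let $I'$ be the last inaccurate epoch, or $0$ if there is none. The geometric tail bounds above give
$$\mathbb E[2^{I'}]\le C,\qquad\mathbb E[2^I\beta_I]\le2^{i_0}\beta_{i_0}+16\sum_j4^{-j}\beta_j\le CHL'\log H. \tag{10}$$

**The stopping time.** The estimation errors from inaccurate epochs total at most $2^{I'+1}$ per arm. So $a^\star$ passes (S3) after epoch $i$ if, for all $b\ne a^\star$,
$$2^i\Delta_b>2^{I'+2}+2\sum_{j\le i}(R_{j,a^\star}+R_{j,b}).$$
For $j\le I$ we use the fairness bound $p_a^{(j)}\ge\frac1{3K}$. For $j>I$ we use (9) and $\Delta_{a^\star}\le\Delta_b$. This gives
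$$\sum_{j\le i}(R_{j,a^\star}+R_{j,b})\le C\sqrt{K2^I\beta_I}+C\Delta_b\sqrt{H2^i\beta_i}.$$
The last term is at most $2^i\Delta_b/4$ once $2^i\ge CHL'$. Since $1/\Delta_b\le\sqrt H$ and epoch $i$ ends before round $2^{i+1}$,
$$\tau\le C\Big(HL'+2^{I'}\sqrt H+\sqrt{KH\,2^I\beta_I}\Big).$$
Taking expectations, and using Jensen's inequality with (10), proves the theorem. ∎
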